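# A SHORT FOURIER PROOF OF THE VARIANCE BOUND FOR RANDOMIZED QUADRATURE WITH PERIODIC KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a compactly supported, square-integrable function on $\mathbb R^d$ whose Fourier transform decays with exponent $s>d/2$. Its integral is estimated by a randomly shifted periodic quadrature rule, with the unbiased weights that are optimal for a kernel of Sobolev order $s'\ge s$. For radial basis function kernels, Soto (2025) bounded the variance by a multiple of $h^{2s}\rho^{2(s'-s)}$, where $h$ is the fill distance and $\rho$ the mesh ratio of the nodes. His proof rests on error estimates for interpolation on submanifolds. This paper gives a short proof that uses no interpolation theory. It consists of one orthogonality relation and two inequalities, each obtained by applying Parseval's identity with a window function. The proof covers every kernel whose reproducing kernel Hilbert space is the periodic Sobolev space of order $s'$, and it needs no restriction on $h$.

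Keywords: Cavalieri volume estimation, kernel quadrature, misspecified smoothness, Parseval's identity, reproducing kernel Hilbert spaces.

## INTRODUCTION

We are concerned with the estimation of

$$V(f)=\int_{\mathbb R^d}f(\mathbf x)\,d\mathbf x$$

for a real function $f\in L^2(\mathbb R^d)$ that vanishes outside a cube $[0,T]^d$. Let $f_T$ be the $T$-periodic extension of $f$. Given nodes $\mathbf x_1,\dots,\mathbf x_n$, real weights $w_1,\dots,w_n$ and a shift $U$ uniformly distributed on $[0,T)^d$, the estimator is

$$\hat V_T(f)=\sum_{j=1}^n w_j\,f_T(\mathbf x_j+U).\tag{1}$$

The motivation comes from stereology. When $d=1$ and $f$ records the areas of parallel sections of a solid, $V(f)$ is a volume, and equidistant nodes with equal weights give the Cavalieri estimator (Baddeley and Jensen, 2004). Errors in the positions of the sections can inflate its variance (Ziegel *et al.*, 2010). In one dimension, Newton–Cotes weights provide a remedy (Stehr and Kiderlen, 2020).

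For general $d$, Soto (2025) proposed weights that minimize the worst-case error in a reproducing kernel Hilbert space (RKHS). His main result, Theorem 4.3 of that paper, concerns radial basis function (RBF) kernels of Sobolev order $s'$ and integrands with $|\hat f(\boldsymbol\xi)|=O(\|\boldsymbol\xi\|^{-s})$, where $s'\ge s>d/2$. For nodes with fill distance $h\le1$ and mesh ratio $\rho$, it states that

$$\operatorname{var}(\hat V_T(f))\le C\,h^{2s}\rho^{2(s'-s)}.$$

The original proof expresses the variance through a covariogram, writes the Bayesian quadrature rule as the integral of an interpolant, and then estimates the effect of normalizing the weights. The rate is supplied by two interpolation estimates of Fuselier and Wright (2012). Behind these lie the inequality for functions with scattered zeros of Narcowich *et al.* (2005), proved by local polynomial reproduction, and the band-limited interpolation method of Narcowich *et al.* (2006). The analysis of Bayesian quadrature on Euclidean domains also imports its rates from scattered data approximation (Kanagawa *et al.*, 2020; Mahsereci and Karvonen, 2026).

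Here we prove the bound directly, in three steps.

- A function that vanishes at the nodes has a small $L^2$ norm (Lemma 3.1).
- For separated nodes, the worst-case error of order $s'$ controls that of order $s$ (Proposition 4.2).
- For the optimal unbiased weights, the function representing the quadrature error is constant on the nodes. The first step therefore applies to it, and no normalization of weights is needed (Theorem 4.3).

All three steps are proved in full, for real exponents. The only outside result beyond textbook analysis is the identification of the RKHS of a restricted RBF kernel (Example 2). It involves no nodes, and serves only to show that Soto's kernels satisfy our hypothesis.

The ingredients have precedents. Lemma 3.1 is a periodic case of the known scattered zeros inequality (Narcowich *et al.*, 2005). Its proof combines the local oscillation used in irregular sampling by Feichtinger and Gröchenig (1992) with an absorption of lower-order terms, as in the Poincaré-type inequalities of Pesenson (2004). The closest relative of Proposition 4.2 is a bound of the same shape by Kanagawa *et al.* (2020, Section 4.2), for integrands with bounded derivatives up to an integer order on Euclidean domains. Brandolini *et al.* (2014) compared worst-case errors of different orders for positive weights. The use of a window narrower than the gaps between nodes goes back to Ingham (1936). What is offered here is the short form these arguments take on the torus, and the resulting proof of the theorem.

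## PRELIMINARIES AND NOTATION

We regard $[0,T]^d$ as a flat torus with geodesic distance $D$. Let $X=\{\mathbf x_1,\dots,\mathbf x_n\}$ consist of $n\ge2$ distinct points of the torus. Its separation radius, fill distance and mesh ratio are

$$q=\frac12\min_{j\ne l}D(\mathbf x_j,\mathbf x_l),\qquad h=\max_{\mathbf x}\min_jD(\mathbf x,\mathbf x_j),\qquad \rho=\frac hq.$$

The midpoint between two closest nodes is at distance at least $q$ from every node, so $q\le h$. Also $q\le T\sqrt d/4$, since the torus has diameter $T\sqrt d/2$.

**Example 1** (Grids)**.** *Let $T=mt$ with $t>0$ and an integer $m\ge2$, and let $0\le\lambda<1$. Take the nodes $t(\mathbf k+E_{\mathbf k})$ modulo $T$, for $\mathbf k\in\{0,\dots,m-1\}^d$, where $\|E_{\mathbf k}\|\le\lambda/2$. The triangle inequality gives*

$$q\ge\tfrac t2(1-\lambda),\qquad h\le\tfrac t2(\sqrt d+\lambda).$$

*The equidistant grid is the case $\lambda=0$.*

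For a function $g$ on $\mathbb R^d$ and a $T$-periodic function $p$ we write, respectively,

$$\hat g(\boldsymbol\xi)=\int_{\mathbb R^d}g(\mathbf x)e^{-2\pi i\boldsymbol\xi\cdot\mathbf x}d\mathbf x,\qquad \hat p(\mathbf k)=\frac1{T^d}\int_{[0,T]^d}p(\mathbf x)e^{-2\pi i\mathbf k\cdot\mathbf x/T}d\mathbf x.$$

Sums over $\mathbf k$ run through $\mathbb Z^d$. The letter $C$ denotes positive constants that depend only on $d$ and on the smoothness exponents. We shall twice use the inequality

$$1+\|\boldsymbol\xi+\boldsymbol\zeta\|\le(1+\|\boldsymbol\xi\|)(1+\|\boldsymbol\zeta\|).\tag{2}$$

## SMOOTHNESS, KERNELS AND SCATTERED ZEROS

The smoothness assumption on the integrand is that, for some $s>d/2$ and $M>0$,

$$|\hat f(\boldsymbol\xi)|\le M(1+\|\boldsymbol\xi\|^2)^{-s/2},\qquad\boldsymbol\xi\in\mathbb R^d.\tag{3}$$

This is the class $\varepsilon_{r_s}(\mathbb R^d)$ of Soto (2025), with $r_s$ as in his Eq. (7).

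For $\sigma>d/2$, the Sobolev space $H^\sigma_{\rm per}$ consists of the real $T$-periodic functions for which

$$\|p\|_\sigma^2=|\hat p(\mathbf 0)|^2+|p|_\sigma^2<\infty,\qquad\text{where}\quad |p|_\sigma^2=\sum_{\mathbf k\ne\mathbf 0}\|\mathbf k\|^{2\sigma}|\hat p(\mathbf k)|^2.$$

By the Cauchy–Schwarz inequality their Fourier series converge absolutely, so we take them to be continuous. The seminorm $|p|_\sigma$ is unchanged when a constant is added to $p$.

We say that a positive definite kernel $\varphi$ on the torus has *order* $s'>d/2$ if its RKHS $\mathscr H_\varphi$ equals $H^{s'}_{\rm per}$ and, for some $A,B>0$,

$$A\|p\|_{s'}\le\|p\|_\varphi\le B\|p\|_{s'},\qquad p\in\mathscr H_\varphi.\tag{4}$$

We put $\kappa=B/A\ge1$.

**Example 2** (RBF kernels)**.** *Let $\Phi_{\tau'}$ be a radial kernel on $\mathbb R^\ell$ whose Fourier transform lies between two positive multiples of $(1+\|\boldsymbol\xi\|^2)^{-\tau'}$, with $\tau'>\ell/2$. Its restriction to a torus smoothly embedded in $\mathbb R^\ell$ has order $s'=\tau'-(\ell-d)/2$. This consequence of the trace theorem is Theorem 5 of Fuselier and Wright (2012). These are the kernels of Soto (2025).*

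The fill distance enters through the following lemma.

**Lemma 3.1.** *Let $T=1$ and $\sigma>d/2$. If $v\in H^\sigma_{\rm per}$ vanishes on $X$, then*

$$\|v\|_{L^2}\le C\,h^\sigma|v|_\sigma.$$

*Proof.* Let $\gamma(\mathbf z)=e^{-\pi\|\mathbf z\|^2}$, so that $\hat\gamma=\gamma$. For each $\mathbf x$, define a function of $\mathbf z\in\mathbb R^d$ by

$$g_{\mathbf x}(\mathbf z)=\gamma(\mathbf z)\big(v(\mathbf x+h\mathbf z)-v(\mathbf x)\big).$$

Inserting the absolutely convergent Fourier series of $v$, we find

$$\hat g_{\mathbf x}(\boldsymbol\eta)=\sum_{\mathbf k}\hat v(\mathbf k)\big(\gamma(\boldsymbol\eta-h\mathbf k)-\gamma(\boldsymbol\eta)\big)e^{2\pi i\mathbf k\cdot\mathbf x}.$$

By the definition of $h$, we have $v(\mathbf x+h\mathbf z)=0$ for some $\|\mathbf z\|\le1$. Hence $|v(\mathbf x)|\le e^\pi\sup|g_{\mathbf x}|\le e^\pi\int|\hat g_{\mathbf x}|$, by Fourier inversion. Since $2\sigma>d$, the Cauchy–Schwarz inequality gives

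$$|v(\mathbf x)|^2\le C_0\int_{\mathbb R^d}|\hat g_{\mathbf x}(\boldsymbol\eta)|^2(1+\|\boldsymbol\eta\|)^{2\sigma}d\boldsymbol\eta,$$

with $C_0=C_0(d,\sigma)$. Integrate over $\mathbf x\in[0,1]^d$ and apply Parseval's identity in $\mathbf x$. This yields $\|v\|_{L^2}^2\le\sum_{\mathbf k}|\hat v(\mathbf k)|^2\,\omega(h\mathbf k)$, where

$$\omega(\boldsymbol\xi)=C_0\int_{\mathbb R^d}|\gamma(\boldsymbol\eta-\boldsymbol\xi)-\gamma(\boldsymbol\eta)|^2(1+\|\boldsymbol\eta\|)^{2\sigma}d\boldsymbol\eta.$$

By dominated convergence, $\omega(\boldsymbol\xi)\le\frac12$ in a neighborhood of $\mathbf 0$. By Eq. (2), $\omega(\boldsymbol\xi)\le C(1+\|\boldsymbol\xi\|)^{2\sigma}$ everywhere. Together these give $\omega(\boldsymbol\xi)\le\frac12+C\|\boldsymbol\xi\|^{2\sigma}$ for all $\boldsymbol\xi$. Therefore

$$\|v\|_{L^2}^2\le\tfrac12\|v\|_{L^2}^2+C\,h^{2\sigma}|v|_\sigma^2,$$

and the lemma follows. □

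## KERNEL-BASED ESTIMATORS AND THEIR VARIANCE

We call a weight vector $\mathbf w\in\mathbb R^n$ *unbiased* if $\sum_jw_j=T^d$. For such weights and $\sigma>d/2$, set

$$b_{\mathbf k}=\frac1{T^d}\sum_{j=1}^nw_je^{-2\pi i\mathbf k\cdot\mathbf x_j/T},\qquad W_\sigma=\sum_{\mathbf k\ne\mathbf 0}\frac{|b_{\mathbf k}|^2}{\|\mathbf k\|^{2\sigma}}.$$

Then $b_{\mathbf 0}=1$, and $W_\sigma$ is finite because the $b_{\mathbf k}$ are bounded. The normalized quadrature error of $p\in H^\sigma_{\rm per}$ is

$$L(p)=\frac1{T^d}\Big(\sum_{j=1}^nw_jp(\mathbf x_j)-\int_{[0,T]^d}p\Big)=\sum_{\mathbf k\ne\mathbf 0}\hat p(\mathbf k)\overline{b_{\mathbf k}}.$$

The Cauchy–Schwarz inequality gives

$$\sup_{\|p\|_\sigma\le1}|L(p)|=W_\sigma^{1/2},\tag{5}$$

with equality at a multiple of the real function whose coefficients are $\|\mathbf k\|^{-2\sigma}b_{\mathbf k}$ for $\mathbf k\ne\mathbf 0$ and zero for $\mathbf k=\mathbf 0$.

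**Proposition 4.1.** *If $\mathbf w$ is unbiased and $f$ satisfies Eq. (3), then $\mathbb E[\hat V_T(f)]=V(f)$ and*

$$\operatorname{var}(\hat V_T(f))\le M^2T^{2s}\,W_s.$$

*Proof.* As a function of $U$, the estimator in Eq. (1) is square-integrable and has Fourier coefficients $\hat f(\mathbf k/T)\overline{b_{\mathbf k}}$. Its mean is the coefficient at $\mathbf 0$, which is $V(f)$. By Parseval's identity its variance is $\sum_{\mathbf k\ne\mathbf 0}|\hat f(\mathbf k/T)|^2|b_{\mathbf k}|^2$. Now apply Eq. (3). □

The separation radius enters when we pass from one order to another. The weights below are not assumed to be optimal or positive.

**Proposition 4.2.** *Let $T=1$ and $s'\ge s>d/2$. For all unbiased weights,*

$$W_s\le C\,q^{2s}\big(1+q^{-2s'}W_{s'}\big).$$

*Proof.* Fix a nonzero smooth function $\psi$ with compact support in the ball $\|\mathbf z\|<1/\sqrt d$. For $\boldsymbol\eta\in\mathbb R^d$, put $\psi_{\boldsymbol\eta}(\mathbf z)=\psi(\mathbf z)e^{2\pi i\boldsymbol\eta\cdot\mathbf z}$. The periodic function

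$$G_{\boldsymbol\eta}(\mathbf x)=q^{-d}\sum_{j=1}^n\sum_{\mathbf m\in\mathbb Z^d}w_j\,\psi_{\boldsymbol\eta}\Big(\frac{\mathbf x-\mathbf x_j-\mathbf m}q\Big)$$

has Fourier coefficients $b_{\mathbf k}\hat\psi(q\mathbf k-\boldsymbol\eta)$. Its summands have disjoint supports, because $q/\sqrt d\le\min(q,\frac14)$. Thus $|G_{\boldsymbol\eta}|=|G_{\mathbf 0}|$, and Parseval's identity gives

$$\sum_{\mathbf k}|b_{\mathbf k}|^2|\hat\psi(q\mathbf k-\boldsymbol\eta)|^2=\sum_{\mathbf k}|b_{\mathbf k}|^2|\hat\psi(q\mathbf k)|^2\le C\big(1+q^{-2s'}W_{s'}\big).\tag{6}$$

The inequality uses $b_{\mathbf 0}=1$ and $|\hat\psi(\boldsymbol\xi)|\le C\|\boldsymbol\xi\|^{-s'}$.

Multiply Eq. (6) by the integrable function $(1+\|\boldsymbol\eta\|)^{-2s}$ and integrate over $\boldsymbol\eta$. By Eq. (2),

$$\int_{\mathbb R^d}\frac{|\hat\psi(q\mathbf k-\boldsymbol\eta)|^2}{(1+\|\boldsymbol\eta\|)^{2s}}d\boldsymbol\eta\ \ge\ \frac1{(1+q\|\mathbf k\|)^{2s}}\int_{\mathbb R^d}\frac{|\hat\psi(\boldsymbol\zeta)|^2}{(1+\|\boldsymbol\zeta\|)^{2s}}d\boldsymbol\zeta.$$

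The last integral is a positive constant, so

$$\sum_{\mathbf k}\frac{|b_{\mathbf k}|^2}{(1+q\|\mathbf k\|)^{2s}}\le C\big(1+q^{-2s'}W_{s'}\big).$$

Finally, $r^{-2s}\le4^s(1+r)^{-2s}+r^{-2s'}$ for all $r>0$: the first term suffices when $r\ge1$, and the second when $r<1$. Take $r=q\|\mathbf k\|$, multiply by $|b_{\mathbf k}|^2$ and sum over $\mathbf k\ne\mathbf 0$. The left side becomes $q^{-2s}W_s$, and the claim follows. □

Given a kernel $\varphi$ of order $s'$, the *optimal unbiased weights* are the unbiased weights that minimize the worst-case error $\sup_{\|p\|_\varphi\le1}|L(p)|$. With $\mathbf K=(\varphi(\mathbf x_j,\mathbf x_l))_{j,l}$, the square of this error is $T^{-2d}$ times

$$\mathbf w^\top\mathbf K\mathbf w-2\sum_{j=1}^nw_j\int_{[0,T]^d}\varphi(\mathbf x,\mathbf x_j)\,d\mathbf x+\int_{[0,T]^d}\int_{[0,T]^d}\varphi(\mathbf x,\mathbf y)\,d\mathbf x\,d\mathbf y.$$

Since $\mathbf K$ is positive definite, the minimizer exists and is unique. In Soto (2025), the kernel is translation-invariant and scaled so that $\int\varphi(\mathbf x,\mathbf y)\,d\mathbf x=T^d$. For unbiased weights the expression above then equals $\mathbf w^\top\mathbf K\mathbf w-T^{2d}$, and its minimizer is

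$$\mathbf w=T^d\,\frac{\mathbf K^{-1}\mathbf 1}{\mathbf 1^\top\mathbf K^{-1}\mathbf 1}.$$

These are the weights $\mathbf w_{u,s'}$ of his Eq. (14). In view of Example 2, the next theorem therefore contains his Theorem 4.3.

**Theorem 4.3.** *Let $s'\ge s>d/2$. Let $f\in L^2(\mathbb R^d)$ be real, vanish outside $[0,T]^d$ and satisfy Eq. (3). Let $X$ be any set of $n\ge2$ distinct nodes on the torus, and let $\mathbf w$ be the optimal unbiased weights for a kernel $\varphi$ of order $s'$. Then $\hat V_T(f)$ is unbiased and*

$$\operatorname{var}(\hat V_T(f))\le C\,\kappa^2M^2\,h^{2s}\rho^{2(s'-s)},$$

*where $\kappa=B/A$ is given by Eq. (4) and $C$ depends only on $d$, $s$ and $s'$.*

*Proof.* By Proposition 4.1, it suffices to show that $W_s\le C\kappa^2(h/T)^{2s}\rho^{2(s'-s)}$. Rescaling the torus, together with the nodes, weights and kernel, preserves optimality and changes none of $W_s$, $\kappa$, $h/T$ and $\rho$. So we may take $T=1$.

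Let $u\in\mathscr H_\varphi$ represent the error, $L(p)=\langle p,u\rangle_\varphi$. The worst-case error is then $\|u\|_\varphi$. Adding a real number $a$ to $w_j$ and subtracting it from $w_l$ keeps the weights unbiased, and adds $a\big(\varphi(\cdot,\mathbf x_j)-\varphi(\cdot,\mathbf x_l)\big)$ to $u$. As $\|u\|_\varphi$ is minimal,

$$0=\langle u,\varphi(\cdot,\mathbf x_j)-\varphi(\cdot,\mathbf x_l)\rangle_\varphi=u(\mathbf x_j)-u(\mathbf x_l).$$

Thus $u$ takes a single value $c$ on $X$. The weights sum to one, so Lemma 3.1 applied to $c-u$ gives

$$\|u\|_\varphi^2=L(u)=\int_{[0,1]^d}(c-u)\le\|c-u\|_{L^2}\le C\,h^{s'}|u|_{s'}\le\frac CA\,h^{s'}\|u\|_\varphi.$$

Hence $\|u\|_\varphi\le Ch^{s'}/A$. By Eqs. (4) and (5),

$$W_{s'}\le B^2\|u\|_\varphi^2\le C\kappa^2h^{2s'}.$$

Proposition 4.2, together with $q\le h$ and $\kappa\ge1$, now yields

$$W_s\le C\big(q^{2s}+\kappa^2h^{2s'}q^{-2(s'-s)}\big)\le C\kappa^2h^{2s}\rho^{2(s'-s)}.$$

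□

The rate for Cavalieri-type designs, Corollary 4.4 of Soto (2025), is an immediate consequence.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $X$ be a grid as in Example 1. The perturbations $E_{\mathbf k}$ may be random, provided that they are jointly independent of $U$. Then $\hat V_T(f)$ is unbiased and*

$$\operatorname{var}(\hat V_T(f))\le C_\lambda\,\kappa^2M^2\,t^{2s},$$

*where $C_\lambda$ depends only on $d$, $s$, $s'$ and $\lambda$.*

*Proof.* Conditionally on $X$, the mean of the estimator is $V(f)$. Its variance is therefore the expectation of its conditional variance. Apply Theorem 4.3 with $h\le t(\sqrt d+\lambda)/2$ and $\rho\le(\sqrt d+\lambda)/(1-\lambda)$. □

If the period $T$ varies with $t$ and the kernels are dilations of one fixed kernel of order $s'$, then $\kappa$ stays fixed, and the bound is uniform in $t$.

## CONCLUSIONS

For $s'\ge s>d/2$, we have derived the variance bound of Soto (2025) from Parseval's identity and the first-order condition for the optimal weights. The argument dispenses with the covariogram, the interpolant and the comparison between Bayesian and normalized weights. It also avoids the local polynomial reproduction, coordinate charts and band-limited interpolation that underlie the estimates used before.

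The proof separates the roles of the two geometric quantities. The fill distance determines the error at the order of the kernel, and the separation radius determines the cost of descending to the order of the integrand. Both inequalities rely on Fourier series on the flat torus, and we make no claim for domains with boundary or for other manifolds.
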